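\documentclass[12pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{itheorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theitheorem}{\Alph{itheorem}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Batch learning without the zeta function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Rivin's theorem on the speed of the
\emph{batch learning algorithm} with random overlaps. It uses the
union bound, one integral, and Markov's inequality. The three cases
of the theorem are treated at once, and the hypothesis that the
concepts are independent turns out to be unnecessary. We also make
precise the probabilistic sense in which the theorem holds.
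\end{abstract}
\maketitle

\section*{Introduction}
How many words must a student hear in order to tell one concept from
$n$ others? Motivated by models of language acquisition, Komarova and
Rivin \cite{kr1,kr2} studied this question for two learning
algorithms, with the overlaps between concepts chosen at random.
Rivin \cite{r1} then treated the \emph{batch learner}, by means of
stable laws and a zeta function built from the moments of the
overlaps. The purpose of this note is to show that his main result
(\cite[Theorems A and 8.1]{r1}) needs neither. Here is the statement.

\begin{itheorem}\label{main}
Let $N_\Delta$ be the number of steps after which the batch learner
has succeeded with probability at least $1-\Delta$. Suppose that the
density $f$ of the overlaps satisfies $f(1-x)\sim cx^\beta$ as
$x\to0^+$, where $c>0$ and $\beta>-1$. Then
\[
N_\Delta=|\log\Delta|\,\Theta\bigl(n^{1/(1+\beta)}\bigr)
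\]
in probability. Precisely, given $\epsilon,\Delta_0\in(0,1)$, there
are $C_1,C_2>0$ such that for each large $n$, with probability at
least $1-\epsilon$ over the overlaps,
\[
C_1\le\frac{N_\Delta}{|\log\Delta|\,n^{1/(1+\beta)}}\le C_2
\qquad\text{for all }0<\Delta\le\Delta_0 .
\]
\end{itheorem}

The three cases of \cite{r1} are $\beta=0$ (which includes the uniform
distribution), $\beta>0$, and $-1<\beta<0$. Some cutoff $\Delta_0$ is
unavoidable, since $N_\Delta\ge1$ while $|\log\Delta|\to0$ as
$\Delta\to1$. The statement in \cite{r1} also contains the words
``with probability $1$''. If these are taken to mean that the $\Theta$
estimate holds almost surely, the assertion is false (Proposition
\ref{sharp}). We therefore use the formulation that Rivin later
adopted for $\beta<0$ in \cite{r2}, made uniform in $\Delta$.

We describe the algorithm below, fix the model in Section
\ref{model}, and review earlier work in Section \ref{previous}. The
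proof of Theorem \ref{main} is in Section \ref{bounds}. The remaining
sections are not needed for it: Section \ref{one} examines the other
ways of reading the theorem, and Section \ref{comparison} compares the
algorithms.

\subsection*{Batch Learning}
There are concepts $R_0,\dots,R_n$, and a word may refer to several of
them. A teacher utters words, each of which refers to $R_0$. The
student begins with the list of all the concepts, and on hearing a
word strikes out those to which it does not refer. The student has
succeeded once $R_0$ alone is left.

\section{The mathematical model}\label{model}
The teacher's words are independent and identically distributed. The
\emph{overlap} $p_i$ is the probability that such a word refers to
$R_i$. The overlaps $p_1,\dots,p_n$ are drawn beforehand,
independently, from a density $f$ on $[0,1]$; the symbols $\PP$ and
$\EE$ refer to this draw. We assume nothing about the probability that
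a word refers to several concepts at once. (The \emph{independence
hypothesis} of \cite{r1} requires it to be the product of their
overlaps.)

With the concepts fixed, let $q_k$ be the probability that the student
has not succeeded after $k$ words. Thus
\[
N_\Delta=\min\{k: q_k\le\Delta\},\qquad 0<\Delta<1 .
\]

Put $\alpha=1+\beta>0$. As $t\to0^+$,
\[
G(t):=\PP(p_1>e^{-t})=\int_0^{1-e^{-t}}f(1-x)\,dx
\sim\frac c\alpha\,t^\alpha .
\]
Since $G$ is nondecreasing and at most $1$, there are $a,b>0$ with
\begin{equation}\label{tail}
G(t)\ge at^\alpha\quad(0<t\le1),\qquad\quad
G(t)\le bt^\alpha\quad(t>0).
\end{equation}
This is all that we shall use about the distribution of the overlaps.

\section{Previous results}\label{previous}
Rivin's argument \cite{r1}, given in more detail in \cite{r2,r3},
goes through the expected learning time. It starts from the inequality
\eqref{union} below and sums it over $k$. The resulting upper bound,
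$\sum_i1/(1-p_i)$, is estimated by the limit theorems of \cite{kr1},
and has the right order only when $\beta<0$. For $\beta\ge0$ he
assumes the independence hypothesis, expands by inclusion--exclusion,
and finds the asymptotics of an alternating sum of values of the
moment zeta function. When $\beta=0$, a term of order $n\log n$ in
that sum must then be cancelled against the centering of a stable law.
For $\beta>0$ this analysis also gives the leading constant in the
mean learning time. That constant is not part of the main theorem, and
we do not recover it.

We take three ideas from \cite{r1}: the inequality \eqref{union}, the
use of the largest overlap for the lower bound, and the decay of the
$k$-th moment like $k^{-\alpha}$. What we need of each is proved
below. The union bound over wrong concepts is standard in learning
theory; see Haussler, Kearns, Seung and Tishby \cite{hkst}. So is the
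passage from a constant failure probability to an exponentially small
one by taking a multiple of the sample size; for learning times, see
Rossmanith and Zeugmann \cite{rz}. For fixed overlaps, the
approximation $N_\Delta\approx\log\Delta/\log\max_ip_i$ appears in the
work of Blythe, Smith and Smith \cite{bss}.

The simplification lies in not summing over $k$. The loss in
$\sum_i1/(1-p_i)$ comes from small $k$, where the union bound is far
larger than $1$. We estimate the union bound at a single time, of
order $n^{1/\alpha}$, and this controls all later times.

\section{Two bounds on the batch learner}\label{bounds}
The concept $R_i$ survives $k$ words with probability $p_i^k$, and the
student fails exactly when one of $R_1,\dots,R_n$ survives. Hence
\begin{equation}\label{union}
\max_{1\le i\le n}p_i^k\le q_k\le\sum_{i=1}^np_i^k .
\end{equation}
Also, by \eqref{tail}, for $k\ge1$,
\begin{equation}\label{moment}
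\EE\,p_1^k=\int_0^1\PP(p_1^k>u)\,du
=\int_0^1G\Bigl(\frac{|\log u|}k\Bigr)\,du\le\frac B{k^\alpha},
\end{equation}
where $B=b\int_0^1|\log u|^\alpha\,du<\infty$.

\begin{lemma}\label{lower}
Let $0<y\le n$. With probability at least $1-e^{-ay}$,
\[
N_\Delta\ge(n/y)^{1/\alpha}\,|\log\Delta|
\qquad\text{for all }\Delta\in(0,1).
\]
\end{lemma}
\begin{proof}
Let $t=(y/n)^{1/\alpha}\le1$. By \eqref{tail}, the probability that no
overlap exceeds $e^{-t}$ is $(1-G(t))^n\le e^{-nG(t)}\le e^{-ay}$. If
some overlap does exceed it, then $q_k\ge e^{-tk}$ for all $k$ by
\eqref{union}, so $q_k\le\Delta$ forces $k\ge|\log\Delta|/t$.
\end{proof}

\begin{lemma}\label{upper}
Let $y>0$. With probability at least $1-eB/y$,
\[
N_\Delta\le\bigl\lceil(ny)^{1/\alpha}\bigr\rceil\,
\bigl\lceil|\log\Delta|\bigr\rceil
\qquad\text{for all }\Delta\in(0,1).
\]
\end{lemma}
\begin{proof}
Let $K=\lceil(ny)^{1/\alpha}\rceil$ and $S=\sum_ip_i^K$. By
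\eqref{moment} we have $\EE S\le B/y$, so Markov's inequality gives
$\PP(S>1/e)\le eB/y$. If $S\le1/e$, then for every integer $j\ge1$,
\[
q_{jK}\le\sum_{i=1}^n\bigl(p_i^K\bigr)^j\le S^j\le e^{-j}.
\]
Take $j=\lceil|\log\Delta|\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Choose $y\ge1$ with $e^{-ay}+eB/y\le\epsilon$. For $n\ge y$, the
conclusions of both lemmas hold with probability at least
$1-\epsilon$. Since $\lceil s\rceil\le s+1$, they give the theorem
with
\[
C_1=y^{-1/\alpha},\qquad
C_2=2y^{1/\alpha}\bigl(1+1/|\log\Delta_0|\bigr).\qedhere
\]
\end{proof}

\begin{remark}
The expected learning time $T=\sum_{k\ge0}q_k$ is also
$\Theta(n^{1/\alpha})$ in probability. Indeed, $q_k$ is nonincreasing,
so on the two events used above
\[
\frac1t\le\sum_{k\ge0}e^{-tk}\le T\le K\sum_{j\ge0}e^{-j}\le2K .
\]
\end{remark}

\section{Probability one}\label{one}
The exceptional probability $\epsilon$ in Theorem \ref{main} cannot be
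removed, although the exponent is correct almost surely. In parts
(ii) and (iii) below, the concepts are the initial segments of one
infinite list $R_0,R_1,\dots$, so that $N_\Delta$ is nondecreasing
in $n$.

\begin{proposition}\label{sharp}
Under the hypothesis of Theorem \ref{main}:
\begin{itemize}
\item[(i)] for every $\Delta\in(0,1)$ and every $C>0$,
\[
\liminf_{n\to\infty}
\PP\bigl(N_\Delta>Cn^{1/\alpha}|\log\Delta|\bigr)>0;
\]
\item[(ii)] almost surely,
$\limsup_{n\to\infty}N_\Delta/n^{1/\alpha}=\infty$ for every
$\Delta\in(0,1)$;
\item[(iii)] almost surely,
$N_\Delta=|\log\Delta|\,n^{1/\alpha+o(1)}$ as $n\to\infty$, uniformly
for $0<\Delta\le\Delta_0$.
\end{itemize}
\end{proposition}
\begin{proof}
For (i), take $y=(2C)^{-\alpha}$ in Lemma \ref{lower}.

For (ii), let $t_n=(n\log n)^{-1/\alpha}$ for $n\ge2$. The events
$\{p_n>e^{-t_n}\}$ are independent, with probabilities at least
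$a/(n\log n)$. By the second Borel--Cantelli lemma, almost surely
infinitely many occur. Whenever the $n$-th occurs, \eqref{union} gives
$N_\Delta\ge(n\log n)^{1/\alpha}|\log\Delta|$.

For (iii), apply Lemmas \ref{lower} and \ref{upper} with $n=2^m$ and
$y=m^2$, for $m\ge4$. The exceptional probabilities are summable, so
almost surely both bounds hold for all large $m$. This proves the
claim along the powers of $2$, and monotonicity in $n$ gives the rest.
\end{proof}

By (i), no fixed $C_2$ works with probability tending to $1$. The
first two cases of \cite[Theorem A]{r2}, which are stated in that
form, must therefore be amended to allow the constants to depend on
$\epsilon$. By (ii), letting $C_2$ depend on the sequence of overlaps
does not give an almost sure bound either.

\begin{remark}
One could instead take the success probability $1-\Delta$ over the
words and the overlaps together. The learning time is then the
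deterministic number $\overline N_\Delta=\min\{k:\EE q_k\le\Delta\}$,
and the same estimates apply. Define $y$ by
$1-e^{-ay}=\sqrt\Delta$. For $n\ge y$, the proof of Lemma \ref{lower},
together with \eqref{union} and \eqref{moment}, gives
\[
\sqrt\Delta\,\exp\bigl(-k(y/n)^{1/\alpha}\bigr)
\le\EE q_k\le Bnk^{-\alpha}.
\]
Thus $\overline N_\Delta=\Theta(n^{1/\alpha})$ for each fixed
$\Delta$, with constants depending on $\Delta$ and no exceptional set.
\end{remark}

\section{Comparison with the other learners}\label{comparison}
The \emph{memoryless learner} holds one guess at a time and replaces
it at random when a word refutes it. The \emph{learner with full
memory} does likewise, but never repeats a refuted guess. For fixed
$\Delta$, Komarova and Rivin \cite[Theorem 0.1]{kr2} give the same
order of growth for both. We set it beside the order in Theorem
\ref{main}.
\[
\renewcommand{\arraystretch}{1.3}
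\begin{array}{l|ccc}
 & -1<\beta<0 & \beta=0 & \beta>0\\ \hline
\text{memoryless, or full memory} & n^{1/(1+\beta)} & n\log n & n\\
\text{batch} & n^{1/(1+\beta)} & n & n^{1/(1+\beta)}
\end{array}
\]
The advantage of the batch learner for $\beta\ge0$ was obtained in
\cite{r1} for independent concepts. Theorem \ref{main} shows that it
holds however the concepts are correlated on a single word.

\end{document}
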